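# Learned Envelope Adaptive Search (LEAS): When Function Evaluations Suffice for the Linearity Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conceptual adaptive random search methods need a number of iterations that is linear in the dimension $d$, but they presuppose a sampling distribution that fits the objective. We study the cost of learning that distribution from function evaluations. Suppose the objective, on a convex body, lies above an unknown convex polynomial of fixed degree that has $O(d)$ terms and a known bound $R$. Suppose also that, at every temperature, rejection sampling of the objective's Boltzmann distribution from the polynomial's accepts with probability at least a known constant $B>0$. We show that an $\epsilon$-optimal point can then be found, with any fixed confidence, in $O(\Lambda(d+\sqrt d\ln\Lambda))$ evaluations, where $\Lambda=O(\ln(2dR/\epsilon))$. No continuity of the objective is needed. The hidden constant is exponential in a power of $1/B$, and this is unavoidable.

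Boxes behave differently. For Lipschitz functions on a box, without plateaus, whose level sets fill a fraction $B$ of their bounding boxes, the optimal exponent of $d$ is $(e+o(1))\ln(1/B)$ as $B\to0$. A linear bound returns, with a constant polynomial in $1/B$, for unconstrained problems whose level sets fill a fraction $B$ of concentric balls of any known norm.

**Keywords:** Black-box global optimization, Adaptive random search, Surrogate model, Boltzmann distribution, Evaluation complexity

## 1 Introduction

When an objective is available only as an expensive black box, the cost of optimizing it is the number of function evaluations. For general Lipschitz functions this number is exponential in the dimension. Adaptive random search offers a far better benchmark. Pure Adaptive Search [2] samples uniformly from the improving level set. Hesitant Adaptive Search (HAS) [3] does so with a *bettering probability* and otherwise stays in place. Annealing Adaptive Search (AAS) [4] samples from Boltzmann distributions. If the bettering probability is at least $B$, then HAS reaches an $\epsilon$-optimal point in

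$$
\mathbb E[N]\le 1+\frac dB\,\ln\frac{LD}{\epsilon} \tag{1}
$$

iterations, for an $L$-Lipschitz function on a convex domain of diameter $D$. This is known as the linearity result.

Maneekul, Zabinsky and Pedrielli [1] ask whether surrogate modeling and partitioning can attain (1). They obtain it for their framework, BASSO, under hypotheses on the distributions from which the algorithm samples. They leave open how such distributions could be computed, and they doubt that an implementation can reach the ideal. In their experiments, regularized quadratic surrogates perform much better than uniform sampling on boxes.

Fitting a model to guide the search is an old idea. Examples are convex global underestimation [5], the cross-entropy method [6], and its annealed version [7]. Finite-time bounds for partition-based and rank-based search on multimodal classes [8, 9] have constants that are exponential in $d$. Markov chain annealing gives polynomial bounds for convex functions [10, 11], and for convex functions with small pointwise additive or relative errors [12, 13]. De et al. [14] allow arbitrary errors on a set of bounded volume, and that volume limits the accuracy they can reach. Nearly linear bounds are known for monotone transforms of well-conditioned smooth convex functions [15]. Convexity alone does not give a linear bound, at least for deterministic algorithms [16]. We know of no linear bound that lets most of the objective be arbitrary at every scale.

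We move the hypothesis from the algorithm to the objective. Call a surrogate or a family of subregions an *envelope* if a user who knew it could run AAS or HAS by rejection sampling, with acceptance probability at least $B$. Our question is: *if an envelope exists but is unknown, how many evaluations does it take to optimize?* The answer depends on the kind of envelope.

Our main contribution (Theorem 1) concerns convex polynomials of fixed degree that lie below the objective. For fixed $B$, the cost is governed by the number of coefficients. With $O(d)$ nonzero coefficients, in unknown positions, we obtain (1) up to a factor $d$ inside the logarithm and an iterated-logarithm term. The role of $LD$ is played by a bound on the polynomial, and no condition number appears. For quadratics, the factor $1/B$ becomes $\exp(B^{-2+o(1)})$, and Theorem 5 shows that the exponent $2$ is optimal.

Our second contribution concerns subregions. On the class with box envelopes, the linearity result is unattainable by *any* algorithm. Already $B=1/40$ forces $d^2/32$ evaluations on Lipschitz instances for which (1) is $O(d\ln d)$. Theorems 2 and 4 determine the exponent of $d$ to leading order as $B\to0$. On the other hand, suppose that the problem is unconstrained and that the envelopes are balls of a known norm around one unknown center. Then a linear bound holds for every norm, using ranks only (Theorem 3).

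LEAS is described in Section 2 and analyzed in Section 3. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Learned Envelope Adaptive Search (LEAS)

We consider

$$
\min_{x\in S} f(x), \tag{P}
$$

where $f$ is Borel measurable and $S\subset\mathbb R^d$ is a convex body, except in Theorem 3, where $S=\mathbb R^d$. Let $y_*=\inf_S f$. A *level set* is a set $S(y)=\{x\in S:f(x)\le y\}$, and $|A|$ is the volume of $A$. An algorithm may be randomized and adaptive, and it observes exact values of $f$. It *succeeds* if it evaluates a point of $S(y_*+\epsilon)$. For a function $g$ on $S$ and an inverse temperature $\beta>0$, put

$$
Z_g(\beta)=\int_S e^{-\beta g},\qquad \pi_{g,\beta}=\frac{e^{-\beta g}}{Z_g(\beta)} .
$$

We use one symbol for a density and its measure. Throughout, $B\in(0,1]$ is known, and $\alpha\in(0,1/2]$ is the allowed failure probability.

### 2.1 LEAS Framework

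The algorithm is given a surrogate family $\mathcal P=\mathcal P_1\cup\dots\cup\mathcal P_m$. Each $\mathcal P_i$ is a compact convex set of polynomials, of affine dimension at most $s\ge1$. Every $q\in\mathcal P$ has degree at most $p$ and satisfies $|q|\le R$ on $S$. Fix $\epsilon\in(0,R]$ and a sampling tolerance $\eta\in(0,1/4]$. Define

$$
\beta_*=\frac2\epsilon\ln\frac{2^{d+1}}B,\qquad \Lambda=\ln(2R\beta_*),\qquad H=s\Lambda+\ln m .
$$

The cooling schedule, taken from [10, 11], is $\beta_j=\min\{\beta_*,(1+d^{-1/2})^j/R\}$. Let $J$ be the first index with $\beta_J=\beta_*$, so that $J+1\le3\sqrt d\,\Lambda$. The remaining parameters are

$$
b=\frac B{2000},\quad \delta=\frac{B^2\eta^2}{22},\quad
M_0=\exp\Big\{\ln\frac4b\cdot\Big(\frac{8\ln(1/\delta)}b\Big)^{p}\Big\},\quad M=\frac{24M_0}{B^2\eta}, \tag{2}
$$

together with $k=\lceil128M\rceil$ and $n=\lceil4\ln(4(J+1+H)/\alpha)\rceil$. The constants $M$ and $k$ depend only on $B$, $p$ and $\eta$.

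LEAS maintains convex *pieces* $P_i\subset\mathcal P_i$, with centroids $c_i$. The weight $w_i$ is the fraction of $\mathcal P_i$ occupied by $P_i$, measured by volume in the affine hull of $\mathcal P_i$. To *cut* $P_i$ by a linear functional $\phi$ is to replace it by $\{q\in P_i:\phi(q)<\phi(c_i)\}$. By Grünbaum's inequality, a cut multiplies $w_i$ by at most $3/4$. A piece is discarded once $w_i<e^{-s\Lambda}$, and the algorithm stops if no piece remains.

**Learned Envelope Adaptive Search.**

**Step 0: Initialize.** Set $P_i=\mathcal P_i$ and $j=0$. Let $\omega_0$ be the uniform density on $S$.

**Step 1: Estimate the partition function.** Evaluate $f$ at $n$ groups of $k$ independent points $X\sim\omega_j$. Let $\hat Z_j$ be a median of the group means of $e^{-\beta_jf(X)}/\omega_j(X)$. If $j=J$, stop and return the best point seen.

**Step 2: Test the surrogates.** Run a *block* of $kn$ rounds. Round $t$ has three parts.

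1. While some piece has $Z_{c_i}(\beta_j)>22\hat Z_j/B$, cut it by $q\mapsto-\int q\,\pi_{c_i,\beta_j}$. This uses no evaluation of $f$.
2. Record the centroids $c_{t,i}$ and the normalized weights $\mu_{t,i}$ of the remaining pieces.
3. Evaluate $f$ at a new point $X_t\sim\omega_j$. Cut by $q\mapsto q(X_t)$ every piece with $c_{t,i}(X_t)>f(X_t)+1/\beta_*$. Let $\ell_t$ be the sum of $\mu_{t,i}$ over these pieces.

**Step 3: Update the sampling density.** If $\sum_t\ell_t>kn/(32M)$ over the block, reject the block and repeat Step 2, keeping all cuts. Otherwise set

$$
\omega_{j+1}=\frac1{kn}\sum_{t}\sum_i\mu_{t,i}\,\pi_{c_{t,i},\beta_j},
$$

where $t$ ranges over the block.

**Step 4: Cool.** Increase $j$ by one and go to Step 1.

The median of means and the center-of-gravity method are classical [25], and the weighting of the pieces follows [21]. Because cuts are kept from one temperature to the next, the coefficients are paid for only once.

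### 2.2 LEAS Variations

Two variations replace the surrogate by subregions and use only ranks. Both are built from the following operation, in which $n\ge2$ is chosen in the proofs.

**Elite step on $(U,v)$.** Evaluate $f$ at $\lceil4n|U|/v\rceil$ independent uniform points of $U$. The best $n$ are the *elites*.

**(i) Boxes.** Let $S$ be a box. All boxes are axis-parallel. Put

$$
\kappa=\lfloor e\ln(20/B)\rfloor,\qquad \Gamma=\frac2B\Big(1+\frac{40d}B\Big)^{\kappa},\qquad v_j=2^{-j}|S|,\qquad U_0=S .
$$

At stage $j$, stop unless $1/2\le|U_j|/v_j\le\Gamma$. Run an elite step on $(U_j,v_j)$, and let $A_j=I_1\times\dots\times I_d$ be the bounding box of the elites. Let $U_{j+1}$ be the set of $x\in S$ such that $\operatorname{dist}(x_i,I_i)\le20|I_i|/B$ for every $i$, and $x_i\notin I_i$ for at most $\kappa$ indices $i$.

**(ii) Norm balls.** Let $K=-K$ be a convex body. Given a point $x_0$ and a radius $D>\epsilon$, put

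$$
\Gamma'=\frac{20e}B,\qquad h=\Big\lceil\frac{4\Gamma'}B\Big\rceil,\qquad \rho_0=\Big(1+\frac1{\ln(20/B)}\Big)^{-1},\qquad r_j=\max\Big\{\epsilon,\ \rho_0^{\,j}\frac{dD}B\Big\}.
$$

Write $K_j=r_jK$. Each $U_j$ is a union of at most $h$ translates of $K_j$, beginning with $U_0=x_0+K_0$.

At stage $j$, run an elite step on $(U_j,B|K_j|)$, and stop if $r_j=\epsilon$. Otherwise consider a finite set $\mathcal N_j$ of candidate centers, which is determined by the translates forming $U_j$ and is specified in Section 3.3. A candidate $c$ *survives* if $c+K_j$ misses at most $n/(2h)$ elites. Build $U_{j+1}$ from the empty set: while some survivor $c$ has more than a fraction $B/4$ of $c+K_{j+1}$ uncovered, add that translate. Stop if there is no survivor, if $h$ translates are added, or if $|U_{j+1}|>\Gamma'|K_{j+1}|$.

## 3 Analysis

The three algorithms face the same difficulty. A fitted envelope agrees with the true one only on the part of the good set that has been seen. The unseen part may carry all of the mass a few stages later. In each case, we show that a constant overlap with the true envelope is enough to recover nearly all of it, so that losses do not accumulate. The published inequalities that we use are stated in Appendix A.

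### 3.1 Convex Polynomial Surrogates

**Assumption 1: Surrogate envelope.** There is a $Q\in\mathcal P$, convex on $S$, such that

1. $Q\le f$ on $S$;
2. $Z_f(\beta)\ge B\,Z_Q(\beta)$ for $1/R\le\beta\le\beta_*$.

A user who knew $Q$ could draw $X\sim\pi_{Q,\beta}$ and accept it with probability $e^{-\beta(f(X)-Q(X))}$. This produces an exact AAS sample, and the acceptance probability is $Z_f/Z_Q$. In particular,

$$
\pi_{f,\beta}\le\pi_{Q,\beta}/B . \tag{3}
$$

Since $Z_f(\beta)=\beta\int e^{-\beta y}|S(y)|\,dy$, the second condition follows from the HAS condition $|S(y)|\ge B\,|\{x\in S:Q(x)\le y\}|$ for all $y$. For example, $f-Q$ may be any nonnegative function that vanishes on a fraction $B$ of each level set of $Q$. The level sets of $f$ can therefore have arbitrarily many components.

**Lemma 1 (Overlap gives domination).** *Let $Q$ and $c$ be polynomials of degree at most $p$, with $Q$ convex on $S$. If $\int\min(\pi_{Q,\beta},\pi_{c,\beta})\ge b$, then $\pi_{Q,\beta}(\pi_{Q,\beta}>M_0\,\pi_{c,\beta})\le\delta$.*

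**Proof.** On $S$, the function $g=\ln(\pi_{Q,\beta}/\pi_{c,\beta})$ is a polynomial of degree at most $p$. Put $a=\ln(4/b)$. Each of the sets $\{g>a\}$ and $\{g<-a\}$ contributes at most $b/4$ to the integral of the minimum. Hence $\pi_{Q,\beta}(|g|\le a)\ge b/2$.

The measure $\pi_{Q,\beta}$ is log-concave. Inequality (A1), with $\tau=(2/b)\ln(1/\delta)$, gives

$$
\pi_{Q,\beta}\big(|g|>(4\tau)^pa\big)\le(1-b/2)^\tau\le\delta ,
$$

and $(4\tau)^pa=\ln M_0$. ∎

Polynomial anti-concentration is used in a similar way to extrapolate from truncated samples in [19]. The next lemma is known [11], and we include its short proof.

**Lemma 2 (Cooling).** *Let $Q$ be convex and continuous on $S$.*

*(a) If $\beta\le\beta'\le(1+d^{-1/2})\beta$, then $\int\pi_{Q,\beta'}^2/\pi_{Q,\beta}\le e$.*

*(b) If $\min_SQ=0$ and $t\ge1$, then $Z_Q(t\beta)\ge t^{-d}Z_Q(\beta)$.*

**Proof.** We have $\beta^dZ_Q(\beta)=\int_{\beta S}e^{-\beta Q(u/\beta)}du$. The function $\beta Q(u/\beta)$ is jointly convex on the cone $\{(u,\beta):u\in\beta S\}$. By Prékopa's theorem, $\beta^dZ_Q(\beta)$ is log-concave in $\beta$. With $\beta'=(1+a)\beta$, the integral in (a) is therefore

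$$
\frac{Z_Q(\beta)\,Z_Q((1+2a)\beta)}{Z_Q((1+a)\beta)^2}\le\Big(\frac{(1+a)^2}{1+2a}\Big)^d\le(1+a^2)^d\le e .
$$

For (b), place a minimizer of $Q$ at the origin. Restrict the integral $Z_Q(t\beta)$ to $S/t$ and use $Q(x/t)\le Q(x)/t$. ∎

**Theorem 1.** *LEAS makes at most*

$$
k\,\big(s\Lambda+\ln m+6\sqrt d\,\Lambda n\big)
$$

*evaluations. Under Assumption 1, both of the following hold with probability at least $1-\alpha$.*

*(a) LEAS returns a point $x$ with $f(x)\le y_*+\epsilon$.*

*(b) For every $j\le J$, the pair $(\omega_j,\hat Z_j)$ gives a rejection sampler whose output is within total variation distance $\eta$ of $\pi_{f,\beta_j}$. It uses at most $22M$ expected evaluations per sample.*

**Proof.** *Number of evaluations.* The total weight of the pieces starts at $m$. Round $t$ multiplies it by at most $1-\ell_t/4$, and it is at least $e^{-s\Lambda}$ while any piece remains. Hence $\sum\ell_t\le4H$ over all rounds after which a piece remains.

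A rejected block contributes more than $kn/(32M)\ge4n$ to this sum, so at most $H/n$ blocks are rejected. Each temperature has one Step 1 and at most one block that is not rejected. The total is at most $kH+2(J+1)kn$, which gives the stated bound.

*The invariant.* Say that $\omega_j$ *covers* if $\pi_{f,\beta_j}(\pi_{f,\beta_j}>M\omega_j)\le\eta$. In that case,

$$
\pi_{f,\beta_j}(A)\le\eta+M\,\omega_j(A)\quad\text{for every measurable }A. \tag{4}
$$

Since $|\beta_0Q|\le1$, inequality (3) gives $\pi_{f,\beta_0}\le e^2\omega_0/B$. So $\omega_0$ covers.

Suppose that $\omega=\omega_j$ covers, and that none of the exceptional events below has occurred so far. We show that $\omega_{j+1}$ covers. We omit $\beta=\beta_j$ from the notation where possible.

*The estimate is accurate.* For $X\sim\omega$, let $Y=\pi_f(X)/\omega(X)$, which has mean one. A mean of $k$ copies of $Y$ exceeds $8$ with probability at most $1/8$.

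The variable $Y\mathbf 1\{Y\le M\}$ has mean at least $3/4$ and variance at most $M$. By Chebyshev's inequality, a mean of $k$ copies of $Y$ is below $1/2$ with probability at most $16M/k\le1/8$. Hoeffding's inequality, applied to the $n$ groups, gives

$$
Z_f/2\le\hat Z_j\le8Z_f, \tag{5}
$$

except with probability $2e^{-n/4}$.

*Some piece always remains.* Let $Q\in\mathcal P_i$ and put $G=Q+e^{-\Lambda}(\mathcal P_i-Q)$. This subset of $\mathcal P_i$ has weight at least $e^{-s\Lambda}$. Every $q\in G$ satisfies $|q-Q|\le2Re^{-\Lambda}=1/\beta_*$ on $S$. Therefore

$$
q\le f+1/\beta_*\qquad\text{and}\qquad Z_q\le eZ_Q .
$$

The first inequality shows that no cut in part 3 of a round removes $q$. If a cut in part 1, with centroid $c$, removes a polynomial $q'$, then $\int(c-q')\pi_c\ge0$. By Jensen's inequality and (5),

$$
Z_{q'}=Z_c\int e^{\beta(c-q')}\pi_c\ge Z_c>22\hat Z_j/B\ge11Z_Q ,
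$$

so $q'\notin G$. Thus $G\subset P_i$ at all times, and some block at this temperature is accepted.

*An accepted block has many good centroids.* Put $V(c)=\{x:c(x)>f(x)+1/\beta_*\}$. Call $c$ *good* if $\omega(V(c))\le1/(4M)$. The conditional mean of $\ell_t$, just before $X_t$ is drawn, is $\bar\ell_t=\sum_i\mu_{t,i}\,\omega(V(c_{t,i}))$.

Since $e^{-\ell}\le1-\ell/2$ on $[0,1]$, the process $\exp\sum_t(\bar\ell_t/2-\ell_t)$ is a supermartingale. A given block is therefore accepted while $\sum_t\bar\ell_t>kn/(8M)$ with probability at most $e^{-kn/(32M)}\le e^{-4n}$. Outside this event, Markov's inequality shows that good centroids carry at least half of the mixture weight in $\omega_{j+1}$.

*Good centroids overlap the envelope.* Let $c$ be a good recorded centroid. By (4), $\pi_f(V(c))\le1/2$. Also $Z_c\le22\hat Z_j/B\le352Z_f/B$, where we use only $\hat Z_j\le16Z_f$. Outside $V(c)$,

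$$
\pi_c\ge\frac{B}{352e}\,\pi_f\ge\frac B{1000}\,\pi_f .
$$

Together with (3), this gives $\int\min(\pi_Q,\pi_c)\ge b$. The essential point is that $b$ does not depend on $M$.

*The next density covers.* By Lemma 1, every good $c$ satisfies $\pi_Q\le M_0\pi_c$ outside a set of $\pi_Q$-measure at most $\delta$. Let $A$ be the set of points at which this inequality fails for more than half of the good weight. Then $\pi_{Q,\beta}(A)\le2\delta$, and $\pi_{Q,\beta}\le4M_0\,\omega_{j+1}$ outside $A$.

Put $\beta'=\beta_{j+1}$ and $A'=\{\pi_{Q,\beta'}>6\pi_{Q,\beta}/(B\eta)\}$. Lemma 2(a), with the Cauchy–Schwarz and Markov inequalities, gives

$$
\pi_{Q,\beta'}(A)\le\sqrt{2e\delta}\le B\eta/2,\qquad \pi_{Q,\beta'}(A')\le eB\eta/6\le B\eta/2 .
$$

By (3), $\pi_{f,\beta'}(A\cup A')\le\eta$. Outside $A\cup A'$,

$$
\pi_{f,\beta'}\le\frac{\pi_{Q,\beta'}}B\le\frac{24M_0}{B^2\eta}\,\omega_{j+1}=M\omega_{j+1}.
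$$

This completes the induction.

*Proof of (a).* Subtract a constant from $f$ and $Q$ so that $\min Q=0$. Then $y_*\ge0$. By Assumption 1 and Lemma 2(b),

$$
\pi_{f,\beta_*}(f>\epsilon)\le e^{-\beta_*\epsilon/2}\,\frac{Z_Q(\beta_*/2)}{B\,Z_Q(\beta_*)}\le\frac{2^de^{-\beta_*\epsilon/2}}B=\frac12 .
$$

By (4), $\omega_J(f\le\epsilon)\ge1/(4M)$. The last Step 1 misses this set with probability at most $e^{-32n}$. The exceptional events have total probability at most

$$
2(J+1)e^{-n/4}+(J+1+H)e^{-4n}+e^{-32n}\le4(J+1+H)e^{-n/4}\le\alpha .
$$

*Proof of (b).* Accept $X\sim\omega_j$ with probability $\min\{1,\,e^{-\beta_jf(X)}/(2M\hat Z_j\omega_j(X))\}$. The output density is proportional to $\min\{\pi_f,\,2M\hat Z_j\omega_j/Z_f\}$. By (5), this function equals $\pi_f$ wherever $\pi_f\le M\omega_j$. It lies below $\pi_f$ and has integral at least $1-\eta$, which gives the total variation bound. The acceptance probability is at least $(1-\eta)/(16M)\ge1/(22M)$. ∎

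We now specialize to sparse surrogates, which are the kind that the regularized regression in [1] is designed to fit.

**Corollary 1 (Linearity).** *Suppose that conditions 1 and 2 of Assumption 1 hold for a polynomial $Q$ that is convex on $S$, has degree at most $p$, has at most $s$ nonzero coefficients in unknown positions, and satisfies $|Q|\le R$ on $S$. Then LEAS succeeds with probability at least $1-\alpha$ within*

$$
C(B,p)\,\Lambda\Big(s+\sqrt d\,\ln\frac{ds\Lambda}\alpha\Big)
$$

*evaluations, where $\ln C(B,p)\le C_pB^{-p}\ln^{p+1}(2/B)$. For fixed $B,p,\alpha$ and $s=O(d)$, this is $O(d\ln(2dR/\epsilon))$ whenever $\ln\Lambda\le\sqrt d$.*

**Proof.** For each choice of at most $s$ monomials that is maximal under inclusion, let $\mathcal P_i$ consist of their linear combinations that are bounded by $R$ on $S$. Then $m\le(d+1)^{ps}$. Since $\Lambda\ge\ln(d+1)$, we have $\ln m\le ps\Lambda$. Apply Theorem 1 with $\eta=1/4$. ∎

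Appendix B gives a polynomial-time implementation when $\mathcal P$ is a single convex family of convex polynomials. Convex quadratics with a known band structure and bounded coefficients are an example.

### 3.2 Boxes

Both rank-based variations use the following lemma.

**Lemma 3 (Elite step).** *Let $T$ be a level set with $|T\cap U|\ge v/2$, and run an elite step on $(U,v)$.*

*(a) All elites lie in $T$, except with probability $e^{-n/4}$.*

*(b) For $t\ge1$, a fixed set of volume at most $v/(20t)$ receives $n/(2t)$ or more of the points with probability at most $e^{-n/(12t)}$.*

**Proof.** The number of points lies between $4n|U|/v$ and $5n|U|/v$. The expected count in $T$ is at least $2n$, and all elites lie in $T$ once $n$ points do. The expected count in (b) is at most $n/(4t)$. Apply (A4). ∎

**Assumption 2: Box envelope.** The domain $S$ is a box of diameter $D$. The function $f$ is $L$-Lipschitz, and every set $\{f=y\}$ has volume zero. Every level set of positive volume fills at least a fraction $B$ of its bounding box.

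A user who knew the bounding boxes could sample uniformly from the current one. That is HAS with bettering probability at least $B$, and it satisfies (1).

**Theorem 2.** *Under Assumption 2, let $\epsilon<LD$ and $J=\lfloor d\log_2(LD/\epsilon)\rfloor+1$. Variation (i), run through stage $J$, succeeds with probability at least $1-\alpha$ within*

$$
C(B)\,d^{\kappa+1}J\,\ln\frac{2dJ}\alpha
$$

*evaluations, where $\kappa=\lfloor e\ln(20/B)\rfloor$.*

**Proof.** Let $T_j$ be a level set of volume $v_j$, and let $E_j$ be its bounding box. Shrinking $S$ toward a minimizer by the factor $\epsilon/(LD)$ shows that $|S(y_*+\epsilon)|>v_J$. Hence $T_J\subset S(y_*+\epsilon)$. We maintain

$$
|T_j\cap U_j|\ge v_j/2,\qquad |U_j|\le\Gamma v_j ,
$$

which hold at $j=0$.

By Lemma 3(a), $A_j\subset E_j$ except with probability $e^{-n/4}$. Take $n\ge4d$. The box $A_j$ is the bounding box of some $2d$ sample points, and it contains at least $n/2$ of the others. For each choice of $2d$ indices, condition on those points and apply Lemma 3(b) to the rest. It follows that $|A_j|>v_j/20$, except with probability $(5n\Gamma)^{2d}e^{-n/12}$. For a suitable absolute constant $C$, the choice $n=\lceil Cd\ln(d\Gamma(J+1)/\alpha)\rceil$ makes the two probabilities sum to at most $\alpha/(J+1)$.

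Now $|A_j|\ge e^{-\lambda}|E_j|$, where $\lambda=\ln(20/B)$. In particular, each side of $E_j$ is at most $20/B$ times the corresponding side of $A_j$.

For a uniform point of $E_j$, let $Y$ count the coordinates that lie outside the sides of $A_j$. It is a sum of independent Bernoulli variables whose parameters satisfy $\prod(1-\theta_i)\ge e^{-\lambda}$. Thus $\sum\theta_i\le\lambda$, and

$$
\mathbb P(Y>\kappa)\le e^{-e\lambda}\,\mathbb E e^{Y}\le e^{-e\lambda+(e-1)\lambda}=B/20 .
$$

So $|E_j\setminus U_{j+1}|\le v_j/20$. Since $T_{j+1}\subset E_j$, the first inequality of the invariant holds at $j+1$. For the second,

$$
|U_{j+1}|\le|A_j|\sum_{i\le\kappa}\binom di\Big(\frac{40}B\Big)^i\le\frac{v_j}B\Big(1+\frac{40d}B\Big)^\kappa=\Gamma v_{j+1}.
$$

The elites of stage $J$ lie in $T_J$. The total number of evaluations is at most $5n\Gamma(J+1)$. ∎

### 3.3 Concentric Norm Balls

The factor $d^\kappa$ comes from the many ways in which a box can extend beyond the region already seen. For translates of a symmetric body, the next lemma limits all such extensions together. The Brunn–Minkowski inequality is used in a related way, to compare unions and intersections of congruent balls, in [23].

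**Lemma 4 (Large intersection, small union).** *Let $K=-K$ be a convex body, and let $F$ be a finite nonempty set. Suppose that $V=\bigcap_{c\in F}(c+K)$ has positive volume. Then, for every $\rho>0$,*

$$
|F+\rho K|\le\big(|K|/|V|\big)^{1/\rho}\,|\rho K| .
$$

**Proof.** Put $t=1/\rho$. For $v\in V$, $u\in K$ and $c\in F$, the point $(t(v-c)+u)/(1+t)$ lies in $K$. Hence

$$
\tfrac t{1+t}V+\tfrac1{1+t}(K-tF)\subset K .
$$

The Brunn–Minkowski inequality gives $|V|^t\,|K-tF|\le|K|^{1+t}$. By symmetry, $|K-tF|=|K+tF|=\rho^{-d}|F+\rho K|$. ∎

**Assumption 3: Ball envelope.** Here $S=\mathbb R^d$, and a convex body $K=-K$ is known. There is an unknown $z\in x_0+DK$ such that, for every $r\in[\epsilon,dD/B]$, some level set $T_r$ satisfies

$$
T_r\subset z+rK,\qquad |T_r|\ge B\,|rK| .
$$

The level sets need not contain a ball, and $f$ need not grow at any specified rate. In this subsection, $\epsilon$ is a distance.

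**Theorem 3.** *Under Assumption 3, let $\Lambda'=\ln(edD/(B\epsilon))$. With probability at least $1-\alpha$, variation (ii) evaluates a point of $T_\epsilon$, so its best point lies in $z+\epsilon K$. It makes at most*

$$
C\,B^{-4}\ln^2(2/B)\;\Lambda'\Big(d+\ln\frac{\Lambda'}\alpha\Big)
$$

*evaluations, where $C$ is an absolute constant.*

**Proof.** Let $J$ be the first index with $r_J=\epsilon$. Then $J+1=O(\Lambda'\ln(2/B))$. We maintain

$$
|(z+K_j)\setminus U_j|\le(B/2)|K_j|,\qquad |U_j|\le\Gamma'|K_j| . \tag{6}
$$

Both $z+K_0$ and $U_0$ contain $(z+x_0)/2+(r_0-D/2)K$. The uncovered fraction at $j=0$ is therefore at most $dD/(2r_0)=B/2$.

*The candidate centers.* The function $g(w)=|K_j\cap(K_j+w)|/|K_j|$ is continuous, even and log-concave, with $g(0)=1$. Hence $\Omega=\{g\ge1/(2h)\}$ is a symmetric convex body, and

$$
g(w)\ge(2h)^{-t}\ge1-t\ln(2h)\qquad\text{for }w\in t\Omega,\ 0\le t\le1. \tag{7}
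$$

Put $\xi=B/(20h)$ and $t=\xi/\ln(2h)$. For each translate $c+K_j$ forming $U_j$, cover $c+\Omega$ by at most $(3/t)^d$ translates of $t\Omega$. Let $\mathcal N_j$ be the set of all their centers. It has at most $\nu=h(3/t)^d$ elements, and $\ln\nu=O(d\ln(2/B))$.

By (6), $z+K_j$ shares a fraction at least $1/(2h)$ of its volume with one of the translates forming $U_j$. Thus some $\hat z\in\mathcal N_j$ has $z-\hat z\in t\Omega$. The ratio $\rho=r_{j+1}/r_j$ is at least $\rho_0\ge1/2$. Applying (7) to $z-\hat z$ and to $(z-\hat z)/\rho$ gives

$$
|(z+K_j)\setminus(\hat z+K_j)|\le\xi|K_j|,\qquad |(z+K_{j+1})\setminus(\hat z+K_{j+1})|\le2\xi|K_{j+1}| . \tag{8}
$$

*The survivors.* Take $n=\lceil12h\ln(3\nu(J+1)/\alpha)\rceil$. By (6), Lemma 3 applies with $T=T_{r_j}$ and $v=B|K_j|$. Except with probability

$$
e^{-n/4}+e^{-n/(12h)}+\nu^he^{-n/12}\le\alpha/(J+1),
$$

the following three statements hold.

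- All elites lie in $T_{r_j}$.
- Fewer than $n/(2h)$ points lie in the first set of (8). Hence $\hat z$ survives.
- If an intersection of at most $h$ sets $c+K_j$, with $c\in\mathcal N_j$, has volume at most $(B/20)|K_j|$, then it contains fewer than $n/2$ points.

The translates of $K_j$ at any $h$ or fewer survivors have at least $n/2$ elites in common. Their intersection therefore has volume greater than $(B/20)|K_j|$. By Lemma 4, the corresponding translates of $K_{j+1}$ have a union of volume at most

$$
(20/B)^{1/\rho_0}|K_{j+1}|=\Gamma'|K_{j+1}| .
$$

*The new region.* Each translate added to $U_{j+1}$ increases its volume by more than $(B/4)|K_{j+1}|$. Since $hB/4\ge\Gamma'$, the construction ends before $h$ translates are added, and $|U_{j+1}|\le\Gamma'|K_{j+1}|$. At most a fraction $B/4$ of $\hat z+K_{j+1}$ is then uncovered. With (8) and $2\xi\le B/4$, this proves (6) at $j+1$.

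The elites of stage $J$ lie in $T_\epsilon$. The total number of evaluations is at most $5n\Gamma'(J+1)/B$. Since $h=O(B^{-2})$, the stated bound follows. ∎

## 4 Lower Bounds

The bounds in this section apply to all algorithms, whether or not they use partitions or surrogates.

**Lemma 5 (Hidden sets).** *Let $u$ be random. Suppose that $f_u$ equals a fixed function $f_0$ outside a set $W_u$, and that $W_u$ contains every $\epsilon$-optimal point of $f_u$. Suppose also that $\mathbb P(x\in W_u)\le\psi$ for every $x$. Then an algorithm that succeeds on every $f_u$ with probability at least $1/2$, within $N$ evaluations, has $N\ge1/(2\psi)$.*

**Proof.** Run the algorithm on $f_0$ and on $f_u$ with the same random seed. The runs agree until a point of $W_u$ is chosen. The run on $f_0$ is independent of $u$, so this happens within $N$ evaluations with probability at most $N\psi$. ∎

### 4.1 Box Envelopes Do Not Give Linearity

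**Theorem 4.** *Let $k\ge2$ be an integer, $d\ge k^2$ and $B\le e^{-k/e}/(13\sqrt k)$. Consider the functions on $[0,1]^d$ that satisfy Assumption 2 with $L=22kd$, and let $\epsilon=1$. Any algorithm that succeeds on each of them with probability at least $1/2$ needs at least $\frac12(d/k^2)^k$ evaluations.*

**Proof.** Put $\theta=1/(ek)$. For $I\subset\{1,\dots,d\}$ with $k^2$ elements, let $E_I=\prod_i[0,b_i]$, where $b_i=1/(2(1-\theta))$ for $i\in I$ and $b_i=1/2$ otherwise. Let $F_I$ be the set of points of $E_I$ for which at least $k$ of the coordinates in $I$ are at least $1/2$.

Let $z_i$ be the midpoint of $[1/2,b_i]$ for $i\in I$, and let $z_i=1/4$ otherwise. Then $F_I$ is a union of boxes, each of which contains the ball of radius $\theta/4$ about $z$. Its gauge

$$
\gamma_I(x)=\min\{t\ge0:x\in z+t(F_I-z)\}
$$

is the minimum of the gauges of these boxes, so it is $(4/\theta)$-Lipschitz. Define

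$$
f_I(x)=\min\{\|x\|_\infty,\ 1+2d(\gamma_I(x)-1)\}.
$$

This function is $22kd$-Lipschitz, has minimum $1-2d$, and takes each value on a null set.

For $1-2d<y\le1$, its level set is the union of $[0,y]^d$, which is empty if $y<0$, and $z+t(F_I-z)$ with $t=1-(1-y)/(2d)$. The latter set lies in $F_I$, and $t^d\ge1/2$ when $y\ge0$. The fraction of its bounding box that the level set fills is therefore at least

- $(1-\theta)^{k^2}$ if $y\ge1/2$, because it lies in $\prod_i[0,\max(y,b_i)]$;
- $|F_I|/(2|E_I|)$ if $0\le y<1/2$, because it lies in $E_I$;
- $|F_I|/|E_I|$ if $y<0$, because it is a scaled copy of $F_I$.

We have $(1-\theta)^{k^2}\ge e^{-k/e-1/e^2}$. Also $\binom{k^2}k\ge k^{2k}/(2\,k!)$ and $k!\le e\sqrt k\,(k/e)^k$. Hence

$$
\frac{|F_I|}{|E_I|}\ge\binom{k^2}k\theta^k(1-\theta)^{k^2}\ge\frac{e^{-k/e-1/e^2}}{2e\sqrt k}\ge2B .
$$

Thus Assumption 2 holds.

Let $W_I=\{\gamma_I<1\}$. Outside $W_I$ we have $f_I=\|\cdot\|_\infty\ge0$, so every $1$-optimal point lies in $W_I$. If $x\in W_I$, then the set $\{i:x_i>1/2\}$ has at least $k$ elements and is contained in $I$. For a fixed $x$ and a uniformly random $I$, this has probability at most $(k^2/d)^k$. Apply Lemma 5. ∎

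Taking $k=2$ gives the bound $d^2/32$ at $B=1/40$. More generally, fix a small $B$ and let $d\to\infty$ with $\ln(LD/\epsilon)=O(\ln d)$. Theorems 2 and 4 place the worst-case exponent of $d$ between

$$
e\ln(1/B)-O(\ln\ln(1/B))\qquad\text{and}\qquad e\ln(1/B)+11 .
$$

This does not contradict the conditional bound in [1]. It shows that, on this class, sampling distributions that yield (1) exist but cannot be obtained from a comparable number of evaluations.

### 4.2 Sharpness of the Surrogate Bound

**Theorem 5.** *Let $S$ be the Euclidean unit ball. Consider algorithms that succeed with probability at least $1/2$, within $N$ evaluations, on every $f$ that satisfies Assumption 1.*

*(a) Let $B\le1/5$, $d\ge1/(16B^2)$ and $\epsilon=1/(32d)$. Let $\mathcal P$ consist of the quadratics bounded by $1$ on $S$. Then $N\ge\frac12\exp(1/(64B^2))$.*

*(b) Let $B=e^{-2}$ and $\epsilon<1/2$. Let $\mathcal P$ consist of the functions $\|x\|_2^2+a\cdot x+a_0$ bounded by $4$ on $S$. Then*

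$$
N\ge\frac{(d/2)\ln(1/(2\epsilon))-\ln2}{\ln(4d\Lambda)} .
$$

**Proof.** (a) Put $\sigma=1/(4B)\ge1$ and $\Delta=\sigma/(4\sqrt d)\le1/4$. For a unit vector $u$, write $x=tu+x_\perp$ with $x_\perp\perp u$. Define

$$
Q_u(x)=\|x_\perp\|_2^2+\frac{(t-\Delta)^2}{1+\sigma^2}-\frac1{16d},\qquad W_u=\{\Delta\le t\le3\Delta,\ \|x_\perp\|_2\le\tfrac14\}\subset S .
$$

By the Cauchy–Schwarz inequality, $(t-\Delta)^2\le(1+\sigma^2)(t^2+\Delta^2/\sigma^2)$, so $Q_u\le\|x\|_2^2$. Let $f_u=Q_u$ on $W_u$, and let $f_u=\|x\|_2^2$ elsewhere. Then $Q_u\le f_u\le\|x\|_2^2$. The minimum of $f_u$ is $-1/(16d)$, so every $\epsilon$-optimal point lies in $W_u$.

Suppose that $\beta\le16d$. For each $x_\perp$, the variable $t$ ranges over an interval $[-a,a]$, and

$$
\int_{-a}^ae^{-\beta(t-\Delta)^2/(1+\sigma^2)}dt\le\int_{-a}^ae^{-\beta t^2/(1+\sigma^2)}dt\le\sqrt{1+\sigma^2}\int_{-a}^ae^{-\beta t^2}dt .
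$$

Hence $Z_{Q_u}\le e\sqrt2\,\sigma Z_{f_u}\le Z_{f_u}/B$.

Suppose that $\beta\ge16d$. Consider the Gaussian measure on $\mathbb R^d$ with density proportional to $e^{-\beta Q_u}$. Under it, $t$ has mean $\Delta$ and variance at most $\Delta^2$, and it is independent of $\|x_\perp\|_2^2$, which has mean at most $1/32$. This measure gives $W_u$ mass at least $0.47\cdot\frac12>\frac15$. Hence $Z_{f_u}\ge BZ_{Q_u}$ in this case too.

Finally, $x\in W_u$ implies $u\cdot x/\|x\|_2\ge\sigma/\sqrt{2d}$. For a uniformly random $u$, this has probability at most $e^{-\sigma^2/4}$, by (A5). Apply Lemma 5.

(b) For $z\in S$, let $Q_z=\|x-z\|_2^2$. Let $f_z$ be $Q_z$ rounded up to the grid $\{(1+1/d)^i/\beta_*:i\ge0\}$. Then

$$
Q_z\le f_z\le1/\beta_*+(1+1/d)Q_z .
$$

Lemma 2(b) gives $Z_{f_z}(\beta)\ge e^{-2}Z_{Q_z}(\beta)$ for $\beta\le\beta_*$, so Assumption 1 holds.

These functions take at most $4d\Lambda$ values in total. With its seed fixed, an algorithm can therefore query at most $(4d\Lambda)^N$ different points as $z$ varies. Since $1/\beta_*\le\epsilon$, each point is $\epsilon$-optimal for at most a fraction $(2\epsilon)^{d/2}$ of the centers $z$. Averaging over $z$ and the seed gives $(4d\Lambda)^N(2\epsilon)^{d/2}\ge1/2$. ∎

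In (a), take $d=\lceil1/(16B^2)\rceil$. Every factor in Corollary 1 other than $C(B,2)$ is then polynomial in $1/B$. The best possible constant for quadratics is therefore $\exp(B^{-2+o(1)})$. By (b), for $\epsilon\le1/d$ and large $d$, the order $d\ln(dR/\epsilon)$ can be improved by at most a factor $O(\ln(d\Lambda))$.

## 5 Conclusion

A constant acceptance probability does not by itself determine whether adaptive random search scales once its sampling distribution has to be learned. For fixed $B$, a sparse convex polynomial envelope can be learned at a cost linear in the dimension, up to the logarithmic terms in Corollary 1. The same holds for concentric balls of a known norm on an unconstrained domain. Freely varying boxes cost a power of $d$ whose exponent grows like $e\ln(1/B)$.

The results have limits. The constant in (2) is far too large for practical use, and variation (ii) searches an exponentially large set of centers. We do not claim that standard benchmark functions satisfy our assumptions with $B$ independent of $d$. It remains open whether polynomially many evaluations suffice, for each fixed $B$, when the envelope in Assumption 1 is an arbitrary convex function.

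## Appendix A: Inequalities Used

**(A1) Polynomials under log-concave measures** [17, 18]. Let $\mu$ be a log-concave probability measure on $\mathbb R^d$, and let $g$ be a polynomial of degree at most $p$. For $a>0$ and $\tau\ge1$,

$$
\mu\big(|g|>(4\tau)^pa\big)\le\mu(|g|>a)^\tau .
$$

**(A2) Grünbaum's inequality** [20]. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**(A3) Brunn–Minkowski and Prékopa** (see [24]). For nonempty compact sets $A,A'$ and $0<t<1$, we have $|tA+(1-t)A'|\ge|A|^t|A'|^{1-t}$. Marginals of log-concave functions are log-concave.

**(A4) Chernoff bounds.** Let $Y$ be binomial. If $\mathbb EY\le\mu$, then $\mathbb P(Y\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EY\ge\mu$, then $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$.

**(A5) Spherical caps** [24]. For $u$ uniform on the unit sphere of $\mathbb R^d$ and $0\le t<1$, we have $\mathbb P(u_1\ge t)\le e^{-dt^2/2}$.

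## Appendix B: Running Time

**Proposition 1.** *Fix $B$ and $p$, and let $\eta=1/4$ and $m=1$. Suppose that every member of $\mathcal P$ is convex on $S$. Suppose that $S$, and $\mathcal P$ within its affine hull, are given by membership oracles, with known inner and outer balls whose radii have ratio at most $\varrho$. Then the evaluation bound and part (a) of Theorem 1 hold, with failure probability $2\alpha$, for an implementation whose numbers of real arithmetic operations and oracle calls are polynomial in $d$, $s$, $\Lambda$, $\ln\varrho$ and $\ln(1/\alpha)$.*

**Proof.** We use three known randomized procedures, each of which runs within the stated time bound.

- A log-concave density $\pi_{c,\beta}$ can be sampled to small total variation error [11].
- Its normalizing constant can be estimated by some $\tilde Z_c\in[Z_c,2Z_c]$ [11].
- For each successive piece, an average of random points gives a center such that every halfspace bounded by a hyperplane through it contains at most $3/4$ of the piece [22].

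Their costs are polylogarithmic in the inverse error probabilities. We choose these probabilities, and the total variation errors, to sum to at most $\alpha/2$.

Use the approximate centers in place of centroids. Use $\tilde Z_c$ in the test of Step 2 and when evaluating $\omega_j$ in Step 1. This raises the importance weights by a factor between $1$ and $2$, so (5) becomes $Z_f/2\le\hat Z_j\le16Z_f$. That is all that the proof of part (a) requires. A center that passes the test still has $Z_c\le22\hat Z_j/B$. A center that fails has $Z_c>11\hat Z_j/B\ge2eZ_Q$.

For a center $c$ that fails, draw $Y_1,\dots,Y_r$ from $\pi_{c,\beta}$ and cut by $q\mapsto-\sum_iq(Y_i)$. A member of the set $G$ in the proof of Theorem 1 is removed only if $\sum_i\beta(c-Q)(Y_i)\ge-r$. Since $\mathbb Ee^{\beta(c-Q)(Y_1)}=Z_Q/Z_c$, this has probability at most $(eZ_Q/Z_c)^r\le2^{-r}$. There are at most $4H+1$ cuts, so $r=\lceil\log_2((8H+2)/\alpha)\rceil$ suffices. None of these operations evaluates $f$, and the rest of the proof is unchanged. ∎
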